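# The minimax error of mutual information estimation, and the adaptivity it requires

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Bayesian experimental design ranks experiments by the mutual information between a parameter and an outcome (Lindley, 1956), and contrastive learning optimises bounds on the same quantity (van den Oord et al., 2018). For $\mathbf x,\mathbf y\sim p(\mathbf x)p(\mathbf y|\mathbf x)$, it is

$$I=\mathbb E[\log U],\qquad U=\frac{p(\mathbf y|\mathbf x)}{p(\mathbf y)}. \tag{1}$$

We assume $I<\infty$ and work with an explicit likelihood. An estimator may make three kinds of call: sample from $p(\mathbf x)$, sample from $p(\cdot|\mathbf x)$ at a chosen $\mathbf x$, and evaluate $p(\mathbf y|\mathbf x)$ at a chosen pair. It has *budget* $T$ if it never makes more than $T$ calls. It uses $r$ *rounds* if it submits its likelihood evaluations in $r$ batches, each of which may depend on everything seen earlier. Rounds measure the sequential depth of a parallel implementation.

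Foster (2021) analyses the standard estimators in this setting. Nested Monte Carlo (Ryan, 2003) and Prior Contrastive Estimation (Foster et al., 2020) converge at rate $T^{-1/3}$. The multi-level estimator of Goda et al. (2020) reaches $T^{-1/2}$, given a moment of $U$ of order above 2 under $p(\mathbf x)p(\mathbf y)$ and a logarithmic moment. With sample sizes fixed in advance, all three use one round. These results leave open how small the error of an arbitrary estimator can be, and which feature of the model decides it.

We answer both questions. Let $\Lambda\ge4$ be a random variable with $\mathbb E[\log\Lambda]<\infty$. Let $\mathcal P(\Lambda)$ contain all models, on any spaces, with $\mathbb P(U>t)\le\mathbb P(\Lambda>t)$ for every $t$. Define

$$\mathcal E_r(T,\Lambda)=\inf_{\hat I}\ \sup_{\mathcal P(\Lambda)}\|\hat I-I\|_2, \tag{2}$$

where $\|\cdot\|_q$ is the $L^q$ norm and the infimum is over estimators with budget $T$ and at most $r$ rounds. We drop $r$ when rounds are unlimited. Our main result is that, with universal constants, for every $\Lambda$ and every $T\ge2$,

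$$\mathcal E(T,\Lambda)\asymp\rho_T(\Lambda):=\mathbb E\left[\log\left(1+\sqrt{\Lambda/T}\right)\right]. \tag{3}$$

A single estimator, which knows only $T$, attains (3) for all $\Lambda$. The lower bound holds even for estimators that can sample exactly from the posterior.

We then find how much adaptivity is needed. The threshold for attaining (3) on every class is $(1+o(1))\log_2\log T$ rounds. For a fixed number $r$ of rounds and a tail $\mathbb P(\Lambda>t)\asymp t^{-s}$,

$$\mathcal E_r(T,\Lambda)\asymp T^{-\min\{1/2,\ \sigma/(1+\sigma)\}},\qquad \sigma=s+s^2+\dots+s^r, \tag{4}$$

except at $\sigma=1$, where our bounds differ by a factor $\log T$.

The lower bounds concern black-box access, so extra structure such as smoothness in low dimension may allow smaller errors. Below, $c$ denotes a positive constant that may change from line to line.

## 2 The waiting time estimator

Draw $\mathbf x_0,\mathbf y\sim p(\mathbf x,\mathbf y)$. Independently, draw i.i.d. candidates $\mathbf x_1,\mathbf x_2,\ldots\sim p(\mathbf x)$ and i.i.d. uniform variables $V_0,V_1,\ldots$ on $(0,1)$. The index of the first accepted candidate is

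$$N=\min\{j\ge1:\ p(\mathbf y|\mathbf x_j)>V_0V_j\,p(\mathbf y|\mathbf x_0)\}. \tag{5}$$

We show that $1+\frac12+\dots+\frac1{N-1}$ has expectation exactly $I$.

The harmonic sum comes from inverse binomial sampling (DeGroot, 1959). When $\mathbf y$ is a discrete function of $\mathbf x$, we recover the entropy estimator described by van Opheusden et al. (2020). The level $V_0p(\mathbf y|\mathbf x_0)$ is the auxiliary variable of slice sampling (Neal, 2003). In channel simulation, the expected logarithm of a sampler's index is bounded by a divergence plus a constant (Li and El Gamal, 2018; Flamich and Theis, 2023). Here we need an equality, together with control of the whole distribution of $N$.

**Theorem 1 (Distribution of $N$).** *There is a random variable $K\ge1$ such that $\mathbb P(N>k\,|\,K)=(1-1/K)^k$ and*

$$I=\mathbb E[\log K]=\sum_{k=1}^\infty\frac{\mathbb P(N>k)}{k}. \tag{6}$$

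*Moreover, for every convex $\phi\in C^2(\mathbb R)$ with $\phi(-\infty)=0$,*

$$\mathbb E[\phi(\log K)]\le\mathbb E[\phi(\log U)]. \tag{7}$$

*Proof.* We argue conditionally on $\mathbf y$ and then average. Put $u(\mathbf x)=p(\mathbf y|\mathbf x)/p(\mathbf y)$, $U=u(\mathbf x_0)$ and $W=V_0U$. The law of $\mathbf x_0$ has density $u$ with respect to the prior, so the distribution function of $W$ is

$$F(w)=\mathbb E[\min(1,w/U)]=\mathbb E_{p(\mathbf x)}[\min(u(\mathbf x),w)]. \tag{8}$$

On $(0,\infty)$, $F$ is positive, continuous and concave, with $F(w)\le\min(1,w)$.

Given $W$, candidates are accepted independently with probability

$$\mathbb E_{p(\mathbf x)}[\min(1,u(\mathbf x)/W)]=F(W)/W.$$

We therefore take $K=W/F(W)$, so that

$$\log K=\log U+\log V_0-\log F(W). \tag{9}$$

Since $F$ is continuous, $F(W)$ is uniform, and the last two terms cancel in expectation. The series $\log K=\sum_{k\ge1}(1-1/K)^k/k$ then gives (6).

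We have $\phi(t)=\int(t-v)_+\phi''(v)\,dv$. For (7) it is thus enough to prove, for each $z>0$, that

$$\mathbb E[\log_+(K/z)]\le\mathbb E[\log_+(U/z)], \tag{10}$$

where $\log_+=\max(\log,0)$.

The map $w\mapsto w/F(w)$ is continuous, nondecreasing and at least $w$. If it exceeds $z$ everywhere, the left side of (10) equals $\mathbb E[\log(U/z)]$ by (9), and (10) follows. Otherwise let $w$ be the largest solution of $w/F(w)=z$, and put $f=F(w)=w/z\le1$. Then $K>z$ exactly when $W>w$, so

$$\log_+(K/z)=\log_+(W/w)-\log_+(F(W)/f).$$

For a uniform $V$ we have $\mathbb E[\log_+(tV)]=\log_+t-(1-1/t)_+$. Also $\mathbb E[(1-w/U)_+]=1-f$ by (8). Hence

$$\begin{aligned}\mathbb E[\log_+(K/z)]&=\big(\mathbb E[\log_+(U/w)]-(1-f)\big)-\big(\log(1/f)-(1-f)\big)\\&=\mathbb E\left[\log\frac{\max(U,w)}{z}\right].\end{aligned}$$

As $w\le z$, this proves (10). □

Taking $\phi(t)=\log(1+e^{t/2}/\sqrt T)$ in (7) gives

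$$\rho_T(K)\le\rho_T(U)\quad\text{for every }T>0. \tag{11}$$

The mean of $N$ can be infinite, so the next step is to cut long runs short.

## 3 Batched Russian roulette

We use random truncation, as in Rhee and Glynn (2015), with one truncation law for all models. Fix an integer $B\ge1$. Let $R\in\{1,\dots,B\}$ be independent of the variables in (5), with $\mathbb P(R\ge k)=k^{-1/2}$ for $k\le B$. Define

$$Z=\sum_{k=1}^{\min(N-1,R)}\frac1{\sqrt k}. \tag{12}$$

Then

$$\mathbb E[Z]=\sum_{k=1}^B\frac{\mathbb P(N>k)}k,\qquad Z^2\le4\min(N,R). \tag{13}$$

Our estimator averages independent replicates of $Z$. It must compute them in few rounds, and it must find out how many it can afford without knowing their expected cost.

Fix $\beta\in(1,2)$, for example $\beta=3/2$, and put $g_i=2^{\beta^i}$. Let $h\ge0$ be the least integer with $g_{h+1}>2B$. We label the rounds backwards, $i=h,h-1,\dots,0$, and give each replicate the depths

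$$m_i=\lfloor2R/g_i\rfloor,\qquad 0=m_{h+1}\le m_h\le\dots\le m_0=R.$$

In round $i$, a replicate with no acceptance so far tests its candidates up to index $m_i$. After round 0 its value $Z$ is known. Define its *charge* $C$ by

$$Q_i=m_i\mathbf 1\{N>m_{i+1}\},\qquad C=\sum_{i=0}^h2^iQ_i. \tag{14}$$

The *partial charge* $\sum_{l\ge i}2^lQ_l$ is known before round $i$ begins. Also $C\le b:=\kappa B$, where $\kappa=\lceil2\sum_{i\ge0}2^i/g_i\rceil$ depends only on $\beta$.

The estimator $\hat I_T$ is as follows.

1. Set $B=\lfloor T/(60\kappa)\rfloor$, and return 0 if $B=0$. Otherwise start a list of $5b$ independent replicates, drawing only their values of $R$.
2. Before each round, keep the shortest initial segment of the list whose partial charges sum to at least $5b$. If there is none, keep the whole list. Run the round on the replicates kept.
3. After round 0, return the average of $Z$ over the remaining list.

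**Theorem 2 (Error of $\hat I_T$).** *For $T\ge2$, the estimator $\hat I_T$ has budget $T$ and uses at most $1+\log_\beta\log_2T$ rounds. For every model,*

$$\|\hat I_T-I\|_2\le c_\beta\,\rho_T(U), \tag{15}$$

*where $c_\beta$ depends only on $\beta$.*

*Proof.* Concavity of the logarithm gives

$$\rho_{T'}(U)\le\sqrt{T/T'}\,\rho_T(U)\quad\text{for }0<T'\le T. \tag{16}$$

If $B=0$, the error is $I\le2\rho_1(U)\le2\sqrt{60\kappa}\,\rho_T(U)$. Assume now that $B\ge1$. The bound on rounds follows from $g_h\le2B\le T$.

*Budget.* Testing a candidate takes two calls. Drawing $\mathbf x_0,\mathbf y$ and evaluating their likelihood takes three more, which we make in the first round with $m_i\ge1$. A replicate therefore makes at most $5Q_i$ calls in round $i$. The partial charges of the replicates kept sum to at most $6b$, so round $i$ costs at most $30b\,2^{-i}$. The total is at most $60b\le T$.

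*The final list.* Take the least $i\ge0$ with $N>m_{i+1}$. Either $i=0$ and $Q_i=R$, or $Q_i=m_i\ge N$. Thus $C\ge\min(N,R)$, and (13) gives

$$1\le C\le b,\qquad Z^2\le4C. \tag{17}$$

Regard the i.i.d. pairs $(Z_j,C_j)$ as defined for all replicates, including those discarded. Let $n\le5b$ be the first index with $C_1+\dots+C_n\ge5b$. Partial charges never exceed charges, so replicates $1,\dots,n$ are never discarded. Before round 0 the partial charges equal the charges, so exactly these replicates remain. Lemma 7 in Section 5 now gives

$$\|\hat I_T-\mathbb E[Z]\|_2\le c\,\mathbb E[C]/\sqrt b. \tag{18}$$

*Expected charge.* For $t\ge1$,

$$\mathbb E[R\mathbf 1\{R\le t\}]\le\sum_{k\le\min(t,B)}k^{-1/2}\le2\sqrt{\min(t,B)}.$$

The event $N>m_{i+1}$ implies $R\le Ng_{i+1}$. Since $g_{i+1}=g_i^\beta$,

$$\mathbb E[Q_i|N]\le\frac4{g_i}\sqrt{\min(Ng_{i+1},B)}\le4g_i^{\beta/2-1}\sqrt{\min(N,B)}.$$

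The series $\sum_i2^ig_i^{\beta/2-1}$ converges because $\beta<2$. Apply Jensen's inequality with $\mathbb E[N|K]=K$, and then $\min(1,v)\le\log(1+v)/\log2$, to obtain

$$\mathbb E[C]\le c\,\mathbb E\left[\sqrt{\min(K,B)}\right]\le c\sqrt B\,\rho_B(K). \tag{19}$$

*Bias.* By (6), (13) and $(1-1/K)^k\le(1+k/K)^{-1}$,

$$0\le I-\mathbb E[Z]\le\mathbb E\left[\int_B^\infty\frac{dt}{t(1+t/K)}\right]=\mathbb E[\log(1+K/B)]\le2\rho_B(K). \tag{20}$$

Equations (18)–(20) bound the error by $c\rho_B(K)$. Since $T/B\le120\kappa$, (11) and (16) give (15). □

For the converse, we hide a population of coins inside a model. In the *coin experiment* for a random variable $K\ge1$, there are $T$ coins whose unknown heads probabilities are i.i.d. copies of $1/K$. A strategy makes at most $T$ flips in total. Lee and Valiant (2021) study this kind of experiment for a different functional.

Proposition 8 in Section 5 transfers lower bounds from coins to models. Suppose that $K_0,K_1$ are finitely valued and stochastically dominated by $\Lambda$, and that every $r$-round strategy has transcript laws within $1/4$ in total variation under the two. Then

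$$\mathcal E_r(T,\Lambda)\ge\tfrac14\big|\mathbb E[\log K_0]-\mathbb E[\log K_1]\big|. \tag{21}$$

**Theorem 3 (Minimax error).** *There is a universal constant $c$ such that, for every $T\ge2$ and every $\Lambda\ge4$ with $\mathbb E[\log\Lambda]<\infty$,*

$$\tfrac1{16}\,\rho_T(\Lambda)\le\mathcal E(T,\Lambda)\le c\,\rho_T(\Lambda). \tag{22}$$

*The lower bound also holds if the prior is known and sampling from $p(\mathbf x|\mathbf y)$ is allowed as a fourth kind of call.*

*Proof.* The upper bound is Theorem 2 with $\beta=3/2$. For the lower bound, take a finitely valued $K_0$ with $4\le K_0\le\Lambda$ and define $K_1$ by

$$K_1^{-1/2}=K_0^{-1/2}+\delta,\qquad\delta=\frac1{8\sqrt T}. \tag{23}$$

Then $2\le K_1\le K_0$.

Reveal to the strategy the value of $K_0$ underlying each coin. These values have the same law under both hypotheses. Given them, a flip has heads probability $a_0=1/K_0$ or $a_1=1/K_1$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence,

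$$\mathrm{KL}\big(\mathrm{Ber}(a_0)\,\|\,\mathrm{Ber}(a_1)\big)\le\frac{(a_1-a_0)^2}{a_1(1-a_1)}=\frac{\delta^2(\sqrt{a_0}+\sqrt{a_1})^2}{a_1(1-a_1)}\le8\delta^2.$$

This holds whichever coin is flipped. By the chain rule, the transcripts have divergence at most $8T\delta^2=1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. On the other hand,

$$\mathbb E[\log K_0]-\mathbb E[\log K_1]=2\,\mathbb E\left[\log\left(1+\delta\sqrt{K_0}\right)\right]\ge\tfrac14\rho_T(K_0).$$

Apply (21) and let $K_0$ increase to $\Lambda$. □

Given any model, we may take $\Lambda=\max(U,4)$. Jensen's inequality and $\mathbb E[\log U]\ge0$ give $\rho_T(4)\le2\rho_T(1)\le2\rho_T(U)$, so $\rho_T(\Lambda)\le3\rho_T(U)$. The guarantee (15) for that model is therefore, up to a constant, the best that can hold across the models with no heavier tail.

The Rényi divergence of order $3/2$ of $p(\mathbf x,\mathbf y)$ from $p(\mathbf x)p(\mathbf y)$ is $D_{3/2}=2\log\mathbb E[\sqrt U]$. Since $\sqrt T\rho_T(\Lambda)$ increases to $\mathbb E[\sqrt\Lambda]$, the rate $T^{-1/2}$ is attainable on $\mathcal P(\Lambda)$ exactly when this expectation is finite. For $\lambda\ge4$, the minimax error over the ball $D_{3/2}\le\log\lambda$ is of order $\log(1+\sqrt{\lambda/T})$. The upper bound follows from (15) and Jensen's inequality, and the lower bound from $\Lambda\equiv\lambda$. A small error $\varepsilon$ thus has worst-case cost of order $\lambda/\varepsilon^2$.

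For an example, take a Laplace prior on $\mathbb R$ with additive Gaussian noise. Both $p(\mathbf y)$ and $\mathbb E_{p(\mathbf x)}[p(\mathbf y|\mathbf x)^2]$ are comparable to the prior density at $\mathbf y$. The integral of their ratio, which is $\mathbb E_{p(\mathbf x)p(\mathbf y)}[U^2]$, is infinite, so none of the rate theorems in Foster (2021) applies. However, $\mathbb E[\sqrt U]\le c\int\sqrt{p(\mathbf y)}\,d\mathbf y<\infty$, and $\hat I_T$ converges at rate $T^{-1/2}$.

The closest earlier characterisation that we know is by Block and Shetty (2026), who build on Chatterjee and Diaconis (2018). They use the tail of the density ratio to determine the number of proposal samples needed to estimate one normalising constant. In that problem, the rate $T^{-1/2}$ is governed by the second moment. Phan et al. (2026) bound the upward bias of a self-normalised divergence estimator by $\log2$ without higher moments. McAllester and Stratos (2020) limit the lower confidence bounds on mutual information obtainable from samples alone.

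## 4 Multi-level estimators with few rounds

We now fix the number of rounds and consider the polynomial tails

$$\mathbb P(\Lambda_s>t)=\min\{1,(\lambda/t)^s\},\qquad s>0,\quad\lambda\ge4. \tag{24}$$

Throughout this section $\sigma=s+\dots+s^r$. For $a>1$, both the estimator and the lower bound use the grid

$$m_0=1,\qquad m_i=a\,m_{i-1}^s=a^{1+s+\dots+s^{i-1}},\qquad m_r^s=a^\sigma. \tag{25}$$

Grids of this form, and thresholds of order $\log\log T$, occur for batched bandits (Perchet et al., 2016). Adaptive inner sample sizes have been studied for other nested expectations (Giles and Haji-Ali, 2019; arXiv:2612.50848). Our allocation across levels is that of Giles (2008), applied to

$$H_\ell=\sum_{2^\ell\le k<2^{\ell+1}}\frac{\mathbf 1\{N>k\}}k,\qquad I=\sum_{\ell\ge0}\mathbb E[H_\ell]. \tag{26}$$

**Theorem 4 (Upper bound with $r$ rounds).** *For $T\ge2$, with $c$ depending only on $r,s,\lambda$,*

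$$\mathcal E_r(T,\Lambda_s)\le c\begin{cases}T^{-\sigma/(1+\sigma)}&\text{if }\sigma<1,\\T^{-1/2}\log T&\text{if }\sigma=1,\\T^{-1/2}&\text{if }\sigma>1.\end{cases} \tag{27}$$

*Proof.* Since $0\le I\le\mathbb E[\log\Lambda_s]$, we may assume that $T$ is large. For all $v>0$ we have $e^{-1/v}\le c\log(1+v^{2s})$. Theorem 1 therefore gives

$$\mathbb P(N>k)\le c\,\mathbb E\left[\log\left(1+(\Lambda_s/k)^{2s}\right)\right]\le c\left(\frac\lambda k\right)^s\int_0^\infty\frac{dv}{\sqrt v(1+v)}\le ck^{-s}. \tag{28}$$

As $0\le H_\ell\le\mathbf 1\{N>2^\ell\}$, both the mean and the variance of $H_\ell$ are at most $c2^{-s\ell}$.

Put $\theta=s/\sigma$. To sample $H_\ell$, use (25) with $a=2^{\theta(\ell+1)}$, so that $m_r=2^{\ell+1}$. In round $i=1,\dots,r$, if no candidate has been accepted, test the candidates up to index $\lceil m_i\rceil$. This determines $H_\ell$ with at most $7\cdot2^\ell$ calls. By (28), the expected number of calls is at most

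$$c\sum_{i=1}^rm_im_{i-1}^{-s}\le c2^{\theta\ell}.$$

Choose $J$ with $2^J\le T^{1/(s+\theta)}<2^{J+1}$. For a small constant $\gamma>0$, set

$$S=\sum_{\ell=0}^J2^{(\theta-s)\ell/2},\qquad n_\ell=\left\lceil\gamma T\,2^{-(s+\theta)\ell/2}/S\right\rceil.$$

For each $\ell\le J$, average $n_\ell$ copies of $H_\ell$, and add these averages. All copies are independent and run in parallel.

The bias is at most $c2^{-sJ}\le cT^{-\sigma/(1+\sigma)}$, and the variance is at most $cS^2/(\gamma T)$. If $\sigma>1$, then $S$ is bounded. If $\sigma=1$, then $S=J+1$. If $\sigma<1$, then

$$S^2/T\le cT^{(\theta-s)/(\theta+s)-1}=cT^{-2\sigma/(1+\sigma)}.$$

These are the errors in (27).

It remains to enforce the budget. The expected total cost is at most $c\gamma T+cT^{\theta/(s+\theta)}$, which is below $T/6$ for small $\gamma$ and large $T$. Stop and return 0 if the next round would exceed the budget. By the Chernoff bound (31), this has probability at most $(e/6)^{T/(7\cdot2^J)}$. Since $s+\theta=1+s^{r+1}/\sigma>1$, this probability decays faster than any power of $T$. Stopping adds at most $I^2$ times this probability to the mean squared error. □

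The matching lower bound hides a rare type of coin behind $r$ more common types. In each round, a strategy can afford to screen out only one of them.

**Theorem 5 (Lower bound with $r$ rounds).** *For all $s>0$, $\lambda\ge4$, $r\ge1$ and $T\ge2$,*

$$\mathcal E_r(T,\Lambda_s)\ge\tfrac16\,(16r^2T)^{-\sigma/(1+\sigma)}. \tag{29}$$

*This also holds with a known prior and posterior sampling.*

*Proof.* Use (25) with $a=(16r^2T)^{1/(1+\sigma)}$. Let $K_0$ take values in $\{m_0,\dots,m_r\}$, with $\mathbb P(K_0\ge m_i)=m_i^{-s}$. Call a coin *rare* if its value is $m_r$, which has probability $a^{-\sigma}$. Obtain $K_1$ by moving this atom to $2m_r$. Both variables have tails bounded by $(2/t)^s$, so both are dominated by $\Lambda_s$. Their expected logarithms differ by $a^{-\sigma}\log2$.

Couple the two experiments by using the same coin types, the same randomness in the strategy and the same uniform variable for each flip. The transcripts then agree unless a rare coin shows heads under $K_0$. We bound the probability of this event, working under $K_0$.

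Say that a coin becomes *exposed* in round $i$ if, in that round, it shows heads or receives more than $m_i/(2r)$ flips. A coin that is still unexposed when round $i$ begins has had $f\le m_{i-1}/2$ flips, all tails. The likelihood of the transcript factorises over coins. Given the transcript, the probability that this coin is rare is therefore

$$\frac{a^{-\sigma}(1-1/m_r)^f}{\mathbb E[(1-1/K_0)^f]}\le\frac{a^{-\sigma}}{m_{i-1}^{-s}(1-f/m_{i-1})}\le2a^{-\sigma}m_{i-1}^s. \tag{30}$$

Suppose that it is assigned $k$ flips in round $i$, a number chosen before the round begins. If it is rare, it becomes exposed with probability at most $2rk/m_i$. Indeed, this bound exceeds 1 when $k>m_i/(2r)$, and otherwise exposure requires heads, which has probability at most $k/m_r$.

The assigned flips total at most $T$. Summing over coins and rounds, the probability that some rare coin is ever exposed is at most

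$$\sum_{i=1}^r4rTa^{-\sigma}\frac{m_{i-1}^s}{m_i}=4r^2Ta^{-1-\sigma}=\frac14.$$

Now apply (21), noting that $(\log2)/4>1/6$. □

Theorems 4 and 5 prove (4), with the lower bound $T^{-1/2}/16$ supplied by Theorem 3.

To express this in moments, note that $\mathbb E_{p(\mathbf x)p(\mathbf y)}[U^\alpha]=\mathbb E[U^{\alpha-1}]$. A bound on this moment places a model in $\mathcal P(\Lambda_{\alpha-1})$ for some $\lambda$. Conversely, the moment is bounded on $\mathcal P(\Lambda_s)$ whenever $1<\alpha<1+s$. Let $\alpha_r=1+s_r$, where $s_r>0$ solves $s_r+\dots+s_r^r=1$. With $r$ rounds, a bound on the moment of order $\alpha$ guarantees the rate $T^{-1/2}$ if $\alpha>\alpha_r$, and in general does not if $\alpha<\alpha_r$.

| Rounds $r$ | 1 | 2 | 3 | 4 | $r\to\infty$ |
|---|---|---|---|---|---|
| Critical order $\alpha_r$ | $2$ | $(1+\sqrt5)/2$ | $1.544$ | $1.519$ | $3/2$ |

In particular, no one-round estimator can lower the threshold 2 of Goda et al. (2020), however it reuses or combines samples.

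**Corollary 6 (Rounds needed for minimax optimality).** *Fix $\eta\in(0,1)$, and let $T\to\infty$ with $r=r(T)$.*

1. *If $r\ge(1+\eta)\log_2\log T$, then $\sup_\Lambda\mathcal E_r(T,\Lambda)/\mathcal E(T,\Lambda)=\mathcal O(1)$.*
2. *If $r\le(1-\eta)\log_2\log T$, there is a fixed $\Lambda$ with $\mathcal E_r(T,\Lambda)/\mathcal E(T,\Lambda)\to\infty$.*

*Proof.* For the first part, apply Theorems 2 and 3 with $\beta<2$ chosen so that $1/\log_2\beta<1+\eta$.

For the second, choose $s<1/2$ such that $\xi:=1-(1-\eta)\log_2(1/s)>0$. By Theorem 3,

$$\mathcal E(T,\Lambda_s)\le c\int_0^\infty\frac{\mathbb P(\Lambda_s>Tv^2)}{1+v}\,dv\le cT^{-s}.$$

Here $\sigma<1$ for every $r$, and $\sigma/(1+\sigma)=s-s^{r+1}/(1+\sigma)$. Theorem 5 gives

$$\frac{\mathcal E_r(T,\Lambda_s)}{\mathcal E(T,\Lambda_s)}\ge\frac cr\,T^{s^{r+1}/2}\ge\frac cr\exp\left(\frac s2(\log T)^\xi\right)\to\infty.\qquad\square$$

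## 5 Stopped averages and the reduction to coins

This section proves the two tools used above and does not depend on the earlier theorems. We use two classical inequalities. The Chernoff bound states that a sum $X$ of independent variables in $[0,b]$ satisfies

$$\mathbb P(X\ge t)\le\left(e\,\mathbb E[X]/t\right)^{t/b}\quad\text{for }t>0. \tag{31}$$

Burkholder's inequality (Burkholder, 1973) states that a finite sequence of martingale differences $X_j$ satisfies $\|\sum_jX_j\|_4^2\le c\|\sum_jX_j^2\|_2$, with $c$ universal.

**Lemma 7 (Averaging until a budget is spent).** *Let $(Z_j,C_j)$ be i.i.d. with $1\le C_j\le b$ and $Z_j^2\le4C_j$. Let $n$ be the first index with $C_1+\dots+C_n\ge5b$. Then, with $c$ universal,*

$$\left\|\frac1n\sum_{j=1}^nZ_j-\mathbb E[Z_1]\right\|_2\le c\,\frac{\mathbb E[C_1]}{\sqrt b}. \tag{32}$$

*Proof.* Write $A=\mathbb E[C_1]$, $\mu=\mathbb E[Z_1]$ and $\Gamma_k=C_1+\dots+C_k$. The stopping time $n$ is bounded, and $\Gamma_n\le6b$. Wald's identities give $A\,\mathbb E[n]\le6b$ and

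$$\mathbb E[(\Gamma_n-nA)^2]=\mathrm{Var}[C_1]\,\mathbb E[n]\le bA\,\mathbb E[n]\le6b^2.$$

Hence $\|nA\|_2\le9b$.

Since $\mu^2\le4A$, we have $\sum_{j\le n}(Z_j-\mu)^2\le8\Gamma_n+8nA$. Burkholder's inequality, applied to $(Z_j-\mu)\mathbf 1\{j\le n\}$, yields

$$\Big\|\sum_{j\le n}(Z_j-\mu)\Big\|_4\le c\sqrt b. \tag{33}$$

By (31), $\mathbb P(n\le t)=\mathbb P(\Gamma_{\lfloor t\rfloor}\ge5b)\le(tA/b)^5$. Therefore

$$\mathbb E[n^{-4}]\le\int_0^\infty4t^{-5}\min\{1,(tA/b)^5\}\,dt=5(A/b)^4. \tag{34}$$

Hölder's inequality combines (33) and (34) into (32). □

For the reduction, we need normalised likelihoods whose numerical values reveal nothing about the coins.

**Proposition 8 (Reduction to coins).** *Let $K_0,K_1\ge1$ be finitely valued and stochastically dominated by $\Lambda$, and let $r\le\infty$. Suppose that every coin strategy with at most $T$ flips in $r$ rounds has transcript laws under $K_0$ and $K_1$ within $1/4$ in total variation. Then (21) holds, even for estimators that know the prior and can make posterior sampling calls.*

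*Proof.* Put $\Delta=|\mathbb E[\log K_0]-\mathbb E[\log K_1]|$. By lowering atoms slightly and moving small amounts of mass to the lowest atom, we can make all atoms and weights rational. This preserves domination. It changes $\Delta$ and the transcript laws arbitrarily little, uniformly over strategies, because there are only $T$ coins and $T$ flips. It thus suffices to treat rational data, with $1/3$ in place of $1/4$ in the hypothesis.

*The models.* Let $K$ be either variable, with atoms $k_\tau$ and weights $\pi_\tau>0$. Choose $d$ so that all $d\pi_\tau$ and $d\pi_\tau k_\tau$ are integers. Take disjoint sets $\mathcal Y_\tau$ of sizes $d\pi_\tau k_\tau$, with union $\mathcal Y$. Let $\mathcal S$ be the family of subsets of $\mathcal Y$ that contain exactly $d\pi_\tau$ points of each $\mathcal Y_\tau$. Each such subset has $d$ points. Let $L$ be a large multiple of $|\mathcal S|$, and write $[L]=\{1,\dots,L\}$. We use the same $d$ and $L$ under both hypotheses.

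Choose a map $\mathbf x\mapsto S_{\mathbf x}$ from $[L]$ onto $\mathcal S$, uniformly among maps whose fibres have equal size. Independently, choose a uniform injection $\iota:\mathcal Y\to[L]$. Define a model on $[L]\times[L]$ by

$$p(\mathbf x)=1/L,\qquad p(\mathbf y|\mathbf x)=d^{-1}\mathbf 1\{\mathbf y\in\iota(S_{\mathbf x})\}. \tag{35}$$

A point of $\mathcal Y_\tau$ lies in a fraction $1/k_\tau$ of the sets, so its label has $p(\mathbf y)=1/(dk_\tau)$. Consequently $U=k_\tau$ with probability $\pi_\tau$. Every realisation of the model lies in $\mathcal P(\Lambda)$ and has $I=\mathbb E[\log K]$. A posterior call at a label of probability zero returns an error symbol.

*An oracle built from coins.* Consider the following oracle, which keeps a table of binary entries indexed by pairs of labels.

- A prior call returns a uniform label.
- A simulation call at $\mathbf x$ returns a uniform label $\mathbf y$, attaches an unused coin to it, and sets entry $(\mathbf x,\mathbf y)$ to 1.
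- A posterior call at $\mathbf y$ returns an error if $\mathbf y$ has no coin. Otherwise it returns a uniform label $\mathbf x$ and sets entry $(\mathbf x,\mathbf y)$ to 1.
- An evaluation at $(\mathbf x,\mathbf y)$ returns 0 if $\mathbf y$ has no coin. Otherwise it returns the entry divided by $d$, first filling a missing entry with a flip of the coin of $\mathbf y$.

If a returned label has already occurred, the oracle halts. An estimator run against this oracle is a coin strategy with at most $T$ flips and no additional rounds. It is the same strategy under both hypotheses.

*Coupling.* We show that this oracle and the random model (35) give transcripts whose total variation distance tends to zero, uniformly over estimators, as $L\to\infty$ and then $d\to\infty$.

At most $2T$ labels occur in a transcript. Fix $d$ and let $L\to\infty$. With probability tending to one, every $\mathbf x$-label returned is new, and the estimator never names a label in $\iota(\mathcal Y)$ before receiving it. At a vanishing cost in total variation, we may also replace sampling without replacement, in the two random maps, by independent sampling. Each newly seen point of $\mathcal Y$ then gets an independent uniform label. Each new $\mathbf x$-label carries an independent uniform member of $\mathcal S$. If that label came from a posterior call, the label is uniform and its set is conditioned to contain the queried point.

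Now condition on the history, including the identities of the points of $\mathcal Y$ seen so far. The sets $S_{\mathbf x}$ remain independent. Each is uniform subject to at most $T$ recorded memberships and non-memberships. This follows by induction over calls: an evaluation tests one membership, and a simulation returns a given point with the same probability $1/d$ from every set containing it.

A simulation call therefore returns a point of $\mathcal Y_\tau$ with probability exactly $\pi_\tau$, and a previously seen point with probability at most $T/d$. An evaluation at an unrecorded pair whose point lies in $\mathcal Y_\tau$ is positive with probability

$$\frac{d\pi_\tau-i}{d\pi_\tau k_\tau-j}=\frac1{k_\tau}+\mathcal O(T/d)\quad\text{for some }0\le i\le j\le T.$$

Give each coin the type $\tau$ of its point. Each call can then be coupled to the coin oracle with failure probability $\mathcal O(T/d)$, where the constant depends only on the law of $K$. The total $\mathcal O(T^2/d)$ tends to zero, as claimed.

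*Conclusion.* For large $d$ and $L$, the transcript laws under the two random models are within $1/2$ in total variation. Use the estimator as a test by selecting the hypothesis whose value of $I$ is nearer to $\hat I$. The two error probabilities sum to at least $1/2$. Under one hypothesis, therefore, $|\hat I-I|\ge\Delta/2$ with probability at least $1/4$. The same holds for at least one realisation of (35), and that model has $\|\hat I-I\|_2\ge\Delta/4$. □

## References

Adam Block and Abhishek Shetty. Partition function estimation under bounded $f$-divergence. *arXiv:2602.23535*, 2026.

Donald L. Burkholder. Distribution function inequalities for martingales. *The Annals of Probability*, 1(1):19–42, 1973.

Sourav Chatterjee and Persi Diaconis. The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2):1099–1135, 2018.

Morris H. DeGroot. Unbiased sequential estimation for binomial populations. *The Annals of Mathematical Statistics*, 30(1):80–101, 1959.

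Gergely Flamich and Lucas Theis. Adaptive greedy rejection sampling. *arXiv:2304.10407*, 2023.

Adam Foster. Statistical estimation of mutual information. Manuscript, September 2021.

Adam Foster, Martin Jankowiak, Matthew O'Meara, Yee Whye Teh, and Tom Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *Artificial Intelligence and Statistics*, pages 2959–2969, 2020.

Michael B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

Michael B. Giles and Abdul-Lateef Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

Takashi Goda, Tomohiko Hironaka, and Takeru Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stochastic Analysis and Applications*, 38(4):581–600, 2020.

Jasper C. H. Lee and Paul Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Symposium on Discrete Algorithms*, 2021.

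Cheuk Ting Li and Abbas El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11):6967–6978, 2018.

Dennis V. Lindley. On a measure of the information provided by an experiment. *The Annals of Mathematical Statistics*, 27(4):986–1005, 1956.

David McAllester and Karl Stratos. Formal limitations on the measurement of mutual information. In *Artificial Intelligence and Statistics*, 2020.

Radford M. Neal. Slice sampling. *The Annals of Statistics*, 31(3):705–767, 2003.

Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *The Annals of Statistics*, 44(2):660–681, 2016.

Buu Phan, Lester Mackey, and David Alvarez-Melis. Universal bounds for self-normalized Kullback–Leibler estimation. *arXiv:2610.12851*, 2026.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

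Kenneth J. Ryan. Estimating expected information gains for experimental designs with application to the random fatigue-limit model. *Journal of Computational and Graphical Statistics*, 12(3):585–603, 2003.

Aäron van den Oord, Yazhe Li, and Oriol Vinyals. Representation learning with contrastive predictive coding. *arXiv:1807.03748*, 2018.

Bas van Opheusden, Luigi Acerbi, and Wei Ji Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *arXiv:2001.03985*, 2020.

Where curvature matters in adaptive estimation of nested expectations. Preprint, *arXiv:2612.50848*.
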